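\documentclass[11pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\newcommand{\cso}{c_p^{\text{so}}}
\newcommand{\cuso}{c_p^{\text{uso}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Condition-based maintenance of a multi-state component at scheduled and unscheduled opportunities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a component that is replaced upon failure and can be maintained preventively at periodic scheduled opportunities or, at no lower cost, at Poisson unscheduled opportunities. With three condition states, it is known to be optimal to use an unscheduled opportunity exactly when the time until the next scheduled one exceeds a threshold. We allow any finite number of states. For stochastically monotone degradation, a time-dependent control limit on the condition minimises the long-run average cost, even if maintenance is imperfect. Our main result concerns degradation by one state at a time and perfect replacements. Under an explicit bound on the scheduled interval, which involves neither the costs, the number of states nor the rate of unscheduled opportunities, every state has a single optimal time threshold. In the worst case over the rates, the bound is asymptotically sharp when the first two stages are slow. Some bound is always needed: with four or more states and any degradation rates, time thresholds are suboptimal for suitable costs and opportunities. In the same model, and for every interval length, we also bound the loss caused by using time thresholds.
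\end{abstract}

\section{Introduction}
Many capital assets can only be maintained preventively when they are stopped for another reason, such as a periodic service visit or the failure of a neighbouring part. Condition-based maintenance (CBM) must then weigh the opportunity at hand against those still to come. The optimality of control limits for Markovian degradation goes back to \cite{Derman}; for models with random opportunities see, e.g., \cite{Dekker} and \cite{Vanneste}. For scheduled and unscheduled opportunities together, \cite{Zhu} and \cite{Poppe} evaluate and tune policies of a prescribed form. The optimal policy was found by \cite{KKR} for a component with three states: a degraded component is replaced at an unscheduled opportunity if and only if the next scheduled one is sufficiently far away. \cite{DKR} extend this result to imperfect maintenance, again with three states. The case of more states is posed as future work by \cite{KKR}, and we are not aware of a solution.

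We treat this case. With more states, a control limit on the condition and a threshold on the remaining time become different properties. The former holds for all stochastically monotone degradation, by an adaptation of the classical argument (Theorem~\ref{thm:limit}). The latter is harder, because the cost rate of a new component itself varies over the scheduled interval. We prove it for stepwise degradation and perfect replacements, under an explicit bound on the interval (Theorem~\ref{thm:main}). We then show that such a bound is needed for every stepwise model with at least four states (Theorem~\ref{thm:fail}), and that ours is asymptotically sharp in a worst-case sense (Theorem~\ref{thm:sharp}).

Section~\ref{sec:model} contains the model and Section~\ref{sec:policy} the results just described. In Section~\ref{sec:cost}, we bound the long-run average cost of a time-threshold policy for intervals of any length. Section~\ref{sec:num} gives a numerical illustration, and Section~\ref{sec:concl} lists some open questions.

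\section{Model formulation}\label{sec:model}
The condition of the component is observed at all times and takes values in $\{0,1,\dots,N\}$, with $N\ge2$. State $N$ is perfect and state $0$ is failure. The condition moves from $i$ to $j<i$ at rate $q_{ij}\ge0$. A failed component is replaced immediately, at cost $c_c$, by one in state $N$. Write $Q_i(l)=\sum_{j\le l}q_{ij}$. We assume throughout that degradation is \emph{stochastically monotone}:
\begin{equation}\label{eq:mono}
Q_i(l)\ge Q_{i+1}(l),\qquad 0\le l<i<N.
\end{equation}

Scheduled opportunities (SO) occur at the multiples of $\tau>0$. Unscheduled opportunities (USO) form an independent Poisson process with rate $\lambda>0$. Preventive maintenance costs $\cso$ at an SO and $\cuso$ at a USO, where $0<\cso\le\cuso<c_c$. As in \cite{DKR}, it restores state $N$ with probability $p\in(0,1]$ and otherwise leaves the state unchanged. We abbreviate
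\[
s=\cso/p,\qquad u=\cuso/p .
\]
Policies may be randomised and history dependent. The long-run average cost is the upper limit, as $T\to\infty$, of the expected cost in $[0,T]$ divided by $T$.

The \emph{sequential model} is the case in which $p=1$, $q_{i,i-1}=\mu_i>0$ for $1\le i\le N$, and all other rates vanish. It satisfies \eqref{eq:mono} whatever the order of the $\mu_i$. For $N=2$ it is the model of \cite{KKR}.

The letter $t$ denotes the remaining time until the next SO. A \emph{time-threshold policy} is given by a level $\ell^{\text{so}}<N$ and times $0\le t_1^*\le\dots\le t_{N-1}^*\le\tau$. It does nothing in state $N$. In a state $i<N$, it maintains at an SO if and only if $i\le\ell^{\text{so}}$, and at a USO if and only if $t>t_i^*$.

We write $x^+=\max\{x,0\}$ and $\osc f=\max f-\min f$, the extrema being taken over $[0,\tau]$ unless indicated otherwise.

\section{Derivation of the optimal policy}\label{sec:policy}

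\subsection{Monotone degradation}
We begin with the dependence of the optimal action on the condition.

\begin{theorem}\label{thm:limit}
Under \eqref{eq:mono}, for every $p\in(0,1]$ there are control limits $\ell^{\text{so}}<N$ and $\ell(t)<N$ such that the following policy is optimal. In state $i$, maintain at an SO if and only if $i\le\ell^{\text{so}}$, and at a USO with remaining time $t$ if and only if $i\le\ell(t)$.
\end{theorem}

Following \cite{KKR}, we work with differences of relative values. Let $D_i(t)$ stand for the extra cost of being in state $i$ instead of state $N$, so that $D_0=c_c$ and $D_N=0$. Put $\gamma(t)=\sum_{j<N}q_{Nj}D_j(t)$. For $1\le i<N$, the optimality equations read
\begin{align}
D_i'&=\sum_{j<i}q_{ij}(D_j-D_i)-\lambda p\,(D_i-u)^+-\gamma,\label{eq:ode}\\
D_i(0)&=D_i(\tau)-p\,(D_i(\tau)-s)^+.\label{eq:bc}
\end{align}
Both hold trivially for $i=N$. Let $K=\{x\in\mathbb R^{N-1}:c_c\ge x_1\ge\dots\ge x_{N-1}\ge0\}$.

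\begin{proposition}\label{prop:bellman}
\textup{(a)} Solutions of \eqref{eq:ode} that start in $K$ stay in $K$, and at least one of them satisfies \eqref{eq:bc}.

\noindent\textup{(b)} For any solution of \eqref{eq:ode}--\eqref{eq:bc} in $K$, the minimal long-run average cost is $g=\tau^{-1}\int_0^\tau\gamma(t)\dd t$. It is attained by maintaining at an SO exactly when $D_i(\tau)>s$, and at a USO exactly when $D_i(t)>u$.

\noindent\textup{(c)} In the sequential model, if such a solution has $D_k(t_1)>u>D_k(t_2)$ for some $k$ and some $t_1<t_2\le\tau$, then no time-threshold policy is optimal.
\end{proposition}

\begin{proof}
(a) The right-hand side of \eqref{eq:ode} is Lipschitz, and its sum equals $\sum_{l<i}Q_i(l)(D_l-D_{l+1})$. At a point of $K$ with $D_i=D_{i+1}$, where $1\le i<N$, we thus have
\[
D_i'-D_{i+1}'=\sum_{l<i}\bigl(Q_i(l)-Q_{i+1}(l)\bigr)(D_l-D_{l+1})\ge0 .
\]
At a point with $D_1=c_c$ we have $D_1'\le0$. The vector field therefore never points out of the polytope $K$, and $K$ is invariant by Nagumo's theorem. The function $x\mapsto x-p(x-s)^+$ is nondecreasing and maps $[0,c_c]$ into itself. Following the flow for time $\tau$ and then applying this function to each coordinate maps $K$ continuously into $K$. Brouwer's theorem gives a fixed point.

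(b) Define
\[
F_N(t)=\int_0^t(\gamma(r)-g)\dd r,\qquad F_i=D_i+F_N,
\]
so that $F_N(0)=F_N(\tau)=0$. Under any policy, consider the cost up to time $T$, minus $gT$, plus $F_i(t)$ evaluated at the current state and remaining time. Let $\alpha$ be the conditional probability that the policy uses an opportunity. By \eqref{eq:ode} and \eqref{eq:bc}, the drift of this process between SOs and its expected jump at an SO are, respectively,
\begin{equation}\label{eq:drift}
\lambda p\bigl[(D_i(t)-u)^+-\alpha(D_i(t)-u)\bigr]
\quad\text{and}\quad
p\bigl[(D_i(\tau)-s)^+-\alpha(D_i(\tau)-s)\bigr].
\end{equation}
Both are nonnegative, and both vanish under the stated policy. Since the $F_i$ are bounded, the claim follows by taking expectations and dividing by $T$.

(c) Any threshold for state $k$ prescribes the wrong action near $t_1$ or near $t_2$. Hence the drift \eqref{eq:drift} in state $k$ is bounded away from zero on a compact interval $J\subset(0,\tau)$ of positive length. With probability $e^{-\lambda\tau}$ a scheduled interval contains no USO, and the condition then follows the irreducible cycle $N\to\dots\to1\to N$. So the probability of state $k$ at remaining time $t\in J$ has a positive lower bound, whatever the state after the preceding SO. The average cost therefore exceeds $g$.
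\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Take a solution of \eqref{eq:ode}--\eqref{eq:bc} in $K$. As $D_i(t)$ is nonincreasing in $i$ and $D_N=0$, the policy of Proposition~\ref{prop:bellman}(b) has the required form.
\end{proof}

For $N=2$, equation \eqref{eq:ode} is scalar and autonomous. So $D_1$ is monotone, and by \eqref{eq:bc} it is nondecreasing. This recovers the time-threshold structure of \cite{KKR} and \cite{DKR}.

\subsection{Short scheduled intervals}
From now on we consider the sequential model. For $N\ge3$ the functions $D_i$ need not be monotone in $t$. Our main result shows that, for short intervals, none of them returns to the level $u$ after exceeding it. Let
\[
M=\max\{\mu_1,\dots,\mu_{N-1}\},\qquad \nu=\mu_N(\mu_N+\mu_{N-1}).
\]

\begin{theorem}\label{thm:main}
Consider the sequential model with $N\ge3$, and assume that
\begin{equation}\label{eq:cond}
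\nu\tau^2e^{M\tau}\le\tfrac15 .
\end{equation}
Then, for all $\lambda>0$ and all $0<\cso\le\cuso<c_c$, the optimal policy of Proposition~\ref{prop:bellman}(b) is a time-threshold policy. It never replaces at a USO in a state in which it does not replace at an SO.

More generally, this policy follows a single time threshold in a given state $k<N$ whenever \eqref{eq:cond} holds with $\max\{\mu_k,\mu_{N-1}\}$ in place of $M$.
\end{theorem}

For example, \eqref{eq:cond} holds for every $N$ if $\mu_i\tau\le1/4$ for all $i$. It also holds for any given $\tau$ and $M$ if the perfect state lasts long enough on average.

In the sequential model, with $E_i=D_i-u$, equations \eqref{eq:ode}--\eqref{eq:bc} become
\begin{equation}\label{eq:seq}
E_i'=\mu_i(E_{i-1}-E_i)-\lambda E_i^+-\gamma,\qquad
\gamma=\mu_ND_{N-1},\qquad D_i(0)=\min\{D_i(\tau),s\}.
\end{equation}
In particular, $E_i(0)\le0$ for $i\ge1$. Moreover, every solution of \eqref{eq:ode} in $K$ satisfies
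\begin{equation}\label{eq:pos}
D_{N-1}(t)>0,\qquad t>0 .
\end{equation}
Indeed, if $D_i(t)=0$ for some $1\le i<N$ and $t>0$, then $\gamma(t)=0$ and $D_i'(t)\le0$. This forces $D_{i-1}(t)=0$, and eventually $c_c=0$.

We need two lemmas. The first is a maximum principle that covers both initial and periodic conditions.

\begin{lemma}\label{lem:max}
Let $\phi\in C^1[t_1,t_2]$ satisfy $\phi(t_1)\le\phi(t_2)^+$, and suppose that $\phi'<0$ wherever $\phi>0$. Then $\phi\le0$.
\end{lemma}

\begin{proof}
A positive maximum cannot be attained in $(t_1,t_2]$, since the derivative at such a point is nonnegative. If it is attained at $t_1$, then it is also attained at $t_2$.
\end{proof}

The second lemma describes the system in which $\gamma$ is frozen at a constant value.

\begin{lemma}\label{lem:frozen}
Let $\bar\gamma>0$ and $\bar E_0=c_c-u$. For $1\le i<N$, let $\bar E_i(0)\le0$ and
\begin{equation}\label{eq:frozen}
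\bar E_i'=\mu_i(\bar E_{i-1}-\bar E_i)-\lambda\bar E_i^+-\bar\gamma .
\end{equation}
Then every $\bar E_i^+$ is nondecreasing and log-concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
We use induction on $i$, the case $i=0$ being clear. Put $f=\mu_i\bar E_{i-1}-\bar\gamma$. The function $v\mapsto\ln(e^v-\bar\gamma)$ is increasing and concave for $v>\ln\bar\gamma$, so $f^+$ is nondecreasing and log-concave. If $\bar E_i$ is never positive, there is nothing to prove. Otherwise let $\sigma=\inf\{t:\bar E_i(t)>0\}$. Then $\bar E_i(\sigma)=0$ and $f(\sigma)\ge0$. By the induction hypothesis $f\ge0$ on $[\sigma,\infty)$, and hence
\[
\bar E_i(t)=\int_0^{t-\sigma}e^{-(\mu_i+\lambda)r}f(t-r)\dd r,\qquad t\ge\sigma .
\]
This is nondecreasing. It is log-concave because a convolution of log-concave functions is log-concave \citep{Prekopa}.
\end{proof}

The proof of Theorem~\ref{thm:main} plays two estimates against each other. If $D_k$ returns to $u$, log-concavity bounds its oscillation over the whole interval in terms of the slope of $\gamma$. Conversely, periodicity bounds the slope of $\gamma$ in terms of the oscillation of $D_k$. Under \eqref{eq:cond} the two bounds are incompatible.

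\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a state $k$ \emph{regular} if $\{t\in[0,\tau]:E_k(t)>0\}=(t_k^*,\tau]$ for some $t_k^*\in[0,\tau]$. If all states are regular, the thresholds are ordered because $D_1\ge\dots\ge D_{N-1}$, and $D_k(\tau)\le s$ implies $t_k^*=\tau$. So it suffices to prove the last assertion of the theorem. Fix $k$ and put
\[
x=\tau\max\{\mu_k,\mu_{N-1}\},\qquad y=\mu_N\tau,\qquad \delta=\nu\tau^2 .
\]
By assumption,
\begin{equation}\label{eq:small}
\delta e^x\le\tfrac15,\qquad y\le\sqrt\delta\le0.45\,e^{-x/2}.
\end{equation}
Suppose that $k$ is not regular. Then there is a $t_0\in(0,\tau]$ with $E_k(t_0)=0$ and $E_k>0$ immediately to the left of $t_0$. Consequently $E_k'(t_0)\le0$, and
\begin{equation}\label{eq:bad}
\mu_kE_{k-1}(t_0)\le\gamma(t_0),\qquad w_0:=\osc_{[0,t_0]}D_k>0 .
\end{equation}

\emph{Step 1: freezing $\gamma$.} Let $\bar\gamma=\max_{[0,t_0]}\gamma$, which is positive by \eqref{eq:pos}. Let $\bar E$ solve \eqref{eq:frozen} with $\bar E(0)=E(0)$, and put
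\[
R(t)=\int_0^t|\gamma(r)-\bar\gamma|\dd r,\qquad R_0=R(t_0).
\]
The differences $\xi_i=E_i-\bar E_i$ satisfy $\xi_0=0$, $\xi_i(0)=0$ and
\[
\xi_i'=\mu_i(\xi_{i-1}-\xi_i)-\lambda(E_i^+-\bar E_i^+)+\bar\gamma-\gamma .
\]
Apply Lemma~\ref{lem:max}, inductively in $i$, to $\pm\xi_i-R$ on $[0,\tau]$ and to $-\xi_i$ on $[0,t_0]$. This gives
\begin{equation}\label{eq:compare}
|E_i-\bar E_i|\le R\ \text{ on }[0,\tau],\qquad \bar E_i\le E_i\ \text{ on }[0,t_0].
\end{equation}
By Lemma~\ref{lem:frozen}, the function $H=\mu_k\bar E_{k-1}^+$ is nondecreasing and log-concave. By \eqref{eq:bad} and \eqref{eq:compare}, $H(t_0)\le\bar\gamma$. On $[0,t_0]$ we therefore have $\bar E_k\le0$, by Lemma~\ref{lem:max}, and
\[
\bigl(e^{\mu_kt}\bar E_k\bigr)'\le-e^{\mu_kt}(\bar\gamma-H)\le0 .
\]
Since $\bar E_k(t_0)\ge-R_0$, integration yields
\begin{equation}\label{eq:deficit}
\int_0^{t_0}e^{-\mu_kr}\bigl(\bar\gamma-H(t_0-r)\bigr)\dd r\le R_0,
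\qquad -e^xR_0\le\bar E_k\le0\ \text{ on }[0,t_0].
\end{equation}
Together with \eqref{eq:compare}, this shows that
\begin{equation}\label{eq:w0}
w_0\le(1+e^x)R_0 .
\end{equation}

\emph{Step 2: the case $k=N-1$.} Here $\gamma=\mu_ND_k$, so $R_0\le yw_0$. Also $\delta=y^2+xy$, and \eqref{eq:small} gives
\[
y(1+e^x)\le2y+xye^x\le2y+\tfrac15-y^2<1 .
\]
This contradicts \eqref{eq:w0}.

Assume from now on that $k\le N-2$. The hypothesis for $k$ implies the one for $N-1$, so state $N-1$ is regular. As $E_{N-1}(t_0)\le E_k(t_0)=0$, it follows that
\begin{equation}\label{eq:inactive}
E_{N-1}\le0\ \text{ on }[0,t_0].
\end{equation}
Let $L_0=\max_{[0,t_0]}|\gamma'|$, and note that $R_0\le L_0t_0^2/2$.

\emph{Step 3: $L_0$ is small relative to $\bar\gamma$.} We claim that
\begin{equation}\label{eq:apriori}
L_0\tau\le0.46\,e^{-x/2}\,\bar\gamma .
\end{equation}
Put $W=\mu_{N-1}(D_{N-2}-D_{N-1})\ge0$ and $Y=\min\{D_{N-2},s\}-D_{N-1}$. Using \eqref{eq:inactive}, $D_{N-2}\le D_k$ and $D_k(0)\le s$, we have on $[0,t_0]$
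\begin{equation}\label{eq:W}
D_{N-1}'=W-\gamma,\qquad \gamma'=\mu_N(W-\gamma),\qquad W\le\mu_{N-1}(Y+w_0).
\end{equation}

{\em Case (i): $D_{N-1}(0)=s$.} On $[0,t_0]$ we have $D_{N-1}'\ge-\bar\gamma$, and so $Y\le\tau\bar\gamma$.

{\em Case (ii): $D_{N-1}(0)<s$.} Then $D_{N-1}(\tau)=D_{N-1}(0)<u$. By regularity, $E_{N-1}\le0$ on all of $[0,\tau]$, so the two identities in \eqref{eq:W} hold there. Hence $W$ has mean $g$. Each of $\gamma$ and $Y$ takes the same value at $0$ and at $\tau$, so its oscillation is at most its total decrease. We have $\gamma'\ge-\mu_N\gamma$. Since $D_{N-2}'\ge-\gamma$ wherever $D_{N-2}<s$, we also have $Y'\ge-W$ almost everywhere. Therefore $\osc\gamma\le yg$ and $\osc Y\le g\tau$. As $\mu_{N-1}Y\le W$, we conclude that
\[
\gamma\ge(1-y)g,\qquad \mu_{N-1}Y\le(1+\mu_{N-1}\tau)g .
\]
In particular $\mu_N(\mu_{N-1}Y-\gamma)\le\nu\tau g\le\nu\tau\bar\gamma/(1-y)$.

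In both cases, \eqref{eq:W} gives
\[
-\mu_N\bar\gamma\le\gamma'\le\frac{\nu\tau\bar\gamma}{1-y}+\nu w_0\qquad\text{on }[0,t_0].
\]
By \eqref{eq:w0}, $\nu w_0\le\delta e^xL_0\le L_0/5$. Thus $L_0\tau\le\bar\gamma\max\{y,\,5\delta/(4(1-y))\}$, and \eqref{eq:apriori} follows from \eqref{eq:small}.

\emph{Step 4: $\bar E_k$ is nearly constant on all of $[0,\tau]$.} If $H(t_0)>0$, put $\beta=H'(t_0)/H(t_0)\ge0$ and $\eta=1-e^{-\beta\tau}$. Log-concavity then gives
\begin{equation}\label{eq:tangent}
H(t)\le\bar\gamma\,e^{\beta(t-t_0)},\qquad t\ge0 .
\end{equation}
If $H(t_0)=0$, put $\eta=1$. In either case $\bar\gamma-H(t_0-r)\ge\bar\gamma\eta r/\tau$ for $0\le r\le t_0$. Pairing $v$ with $1-v$ and using the inequality of the arithmetic and geometric means, we find
\[
\int_0^{t_0}re^{-\mu_kr}\dd r\ge t_0^2\int_0^1ve^{-xv}\dd v
\ge t_0^2e^{-x/2}\int_0^1\sqrt{v(1-v)}\dd v=\frac\pi8\,t_0^2e^{-x/2}.
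\]
So \eqref{eq:deficit} implies
\[
\bar\gamma\eta\le\frac4\pi\,e^{x/2}L_0\tau .
\]
By \eqref{eq:apriori}, $\eta<0.6$, and in particular $H(t_0)>0$. For $t\in[t_0,\tau]$, \eqref{eq:tangent} and the convexity of the exponential now give
\[
H(t)-\bar\gamma\le\frac{t-t_0}{\tau}\,\frac{\bar\gamma\eta}{1-\eta}\le3.2\,e^xL_0(t-t_0).
\]
We have $\bar E_k(t_0)\le0$, and $\bar E_k'\le H-\bar\gamma$ wherever $\bar E_k>0$. Hence $\bar E_k\le1.6\,e^xL_0\tau^2$ on $[t_0,\tau]$.

For a lower bound, let $I(t)=\int_0^te^{-\mu_kr}\dd r$. By \eqref{eq:deficit} and the monotonicity of $H$,
\[
\mu_k\bar E_{k-1}(t)-\bar\gamma\ge H(t_0)-\bar\gamma\ge-R_0/I(t_0),\qquad t\ge t_0 .
\]
The function $z=-R_0I/I(t_0)\le0$ solves $z'=-\mu_kz-R_0/I(t_0)$, with $z(t_0)=-R_0\le\bar E_k(t_0)$. Lemma~\ref{lem:max}, applied to $z-\bar E_k$, and the concavity of $I$ show that
\[
\bar E_k\ge z\ge-R_0\tau/t_0\ge-L_0\tau^2/2\qquad\text{on }[t_0,\tau].
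\]
Combining both bounds with \eqref{eq:deficit}, we obtain
\begin{equation}\label{eq:flat}
\osc\bar E_k\le2.1\,e^xL_0\tau^2 .
\end{equation}

\emph{Step 5: the converse estimate.} Let $F_i$ be as in the proof of Proposition~\ref{prop:bellman}. Put
\[
A=\min D_k+\min F_N,\qquad B=\max D_k+\max F_N,\qquad w=B-A>0,
\]
and $U_i=F_i+g\sum_{j=k+1}^i1/\mu_j$ for $k\le i\le N$. Then
\[
U_i'=\mu_i(U_{i-1}-U_i)-\lambda E_i^+,\qquad k<i\le N .
\]
We show by induction that $A\le U_i\le B$. This is clear for $i=k$. For $i>k$, the upper bound follows from Lemma~\ref{lem:max}, because $U_i(0)\le U_i(\tau)$. For the lower bound, note that $U_i(t)<A$ implies $D_i(t)<\min D_k\le s$. At such a point $E_i^+=0$, so $U_i'>0$. If the point is $t=0$, then also $U_i(0)=U_i(\tau)$ by \eqref{eq:seq}. Hence Lemma~\ref{lem:max} applies to $A-U_i$.

It follows that
\[
\bigl|D_{N-1}'+\lambda E_{N-1}^+\bigr|
=\bigl|\mu_{N-1}(U_{N-2}-U_{N-1})-\mu_N(U_{N-1}-U_N)\bigr|\le(\mu_N+\mu_{N-1})w .
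\]
By \eqref{eq:inactive}, this gives $L_0\le\nu w$. It also allows us to apply Lemma~\ref{lem:max} to $\lambda E_{N-1}-(\mu_N+\mu_{N-1})w$, and so $|\gamma'|\le2\nu w$ on $[0,\tau]$. Both $\bar\gamma$ and $g$ are values of $\gamma$, whence
\[
R(\tau)\le\delta w,\qquad \osc F_N\le\frac12\int_0^\tau|\gamma-g|\dd t\le\frac{\delta w}2 .
\]
Finally, \eqref{eq:compare} and \eqref{eq:flat} yield
\[
w\le\osc\bar E_k+2R(\tau)+\osc F_N\le4.6\,\delta e^xw\le0.92\,w .
\]
This contradicts $w>0$, so $k$ is regular.
\end{proof}

\subsection{Long scheduled intervals}
With three states, no restriction on $\tau$ is needed. No other sequential model shares this property.

\begin{theorem}\label{thm:fail}
Consider the sequential model with $N\ge3$ and arbitrary rates $\mu_1,\dots,\mu_N>0$. There exist $\lambda>0$ and costs $0<\cso<\cuso<c_c$ such that, for all sufficiently large $\tau$, no time-threshold policy is optimal.
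\end{theorem}

\begin{proof}
Let $a\le b$ be the two smallest of $\mu_2,\dots,\mu_N$, counted with multiplicity, and put $\Lambda=\max\{\mu_1,b\}$. We distinguish two cases. {\em Case (i):} if $\mu_1\ge b$, take $k=1$ and any $\lambda>0$. {\em Case (ii):} if $\mu_1<b$, take $k=2$ and $\lambda=b-\mu_1$.

\emph{Step 1: an attracting equilibrium.} Fix $c_c$ and define
\[
m_i=\sum_{j>i}\frac1{\mu_j},\qquad
\Gamma(u)=\frac{\mu_1c_c+(\Lambda-\mu_1)u}{1+\Lambda m_1},\qquad
d_i(u)=\Gamma(u)m_i,\quad 1\le i\le N .
\]
The function $d_k$ is affine, with positive intercept and slope in $[0,1)$. So it has a fixed point $u_0>0$, and $d_k(u)<u$ for $u>u_0$. We consider only $u\ge u_0$ close to $u_0$, so that $d_1(u)>u$ in case (ii). Substitution shows that $d(u)$ is an equilibrium of \eqref{eq:ode}, with $\gamma=\Gamma(u)$. The equation for $i=1$ gives $d_1(u)<c_c$, and hence $u_0<c_c$.

All solutions of \eqref{eq:ode} in $K$ converge to $d(u)$, uniformly in the starting point. Indeed, $\xi=(D_i-d_i(u))_{1\le i\le N}$ satisfies
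\[
\xi'=(G+C(t))\xi-(\gamma-\Gamma(u))\mathbf 1 .
\]
Here $G$ is the generator of the cycle $N\to\dots\to1\to N$ with rates $\mu_i$, and $C(t)$ is a generator with jumps to $N$ at rates in $[0,\lambda]$. Over one time unit, the transition matrix of $G+C(t)$ is stochastic and dominates the positive matrix $e^{-\lambda}e^G$. So $\max_i\xi_i-\min_i\xi_i$ decreases geometrically, while $\xi_N=0$.

\emph{Step 2: overshoot.} Take $s=d_2(u_0)\in(0,u_0]$. Let $z^u$ solve \eqref{eq:ode} with $z_i^u(0)=\min\{d_i(u),s\}$, and write $z=z^{u_0}$. We claim that
\begin{equation}\label{eq:over}
z_k(t_1)>u_0\ \text{ for some }t_1,\quad\text{or}\quad
z_1(t_1)>u_0>z_1(t_2)\ \text{ for some }t_1<t_2 .
\end{equation}
Suppose not. Then $z_i\le u_0$ at all times for $i\ge k$. In case (ii) we have $z_1(0)=u_0$ and $z_1'(0)=\mu_1(c_c-u_0)-\Gamma(u_0)>0$, so also $z_1\ge u_0$ at all times. In both cases, $\psi=(d(u_0)-z)/(d_1(u_0)-s)$ therefore solves the linear system
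\[
\psi_1'=-\Lambda\psi_1-\mu_N\psi_{N-1},\qquad
\psi_i'=\mu_i(\psi_{i-1}-\psi_i)-\mu_N\psi_{N-1},\quad 2\le i<N,
\]
with $\psi(0)=(1,0,\dots,0)$, and $\psi_k\ge0$. Put $\chi_i(\zeta)=\prod_{j>i}(1+\zeta/\mu_j)$ and $\chi=(1+\zeta/\Lambda)\chi_1$. By substitution, the Laplace transforms are
\[
\hat\psi_i=\frac{\chi_i-1}{\Lambda(\chi-1)},\qquad\text{so that}\qquad
\Lambda\hat\psi_k-1=\frac{\chi_k-\chi}{\chi-1}.
\]
The singularity at $0$ is removable. Let $-\kappa$ be the largest negative root of $\chi=1$, with $\kappa=\infty$ if there is none. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa of convergence, when the latter is finite \citep[Chapter II]{Widder}. Hence the integral defining $\hat\psi_k$ converges on $(-\kappa,\infty)$, and it has a strictly negative derivative there. It follows that $\chi_k-\chi$ has at most one zero in $(-\kappa,0)$, counted with multiplicity.

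On the other hand, $\chi_k$ divides $\chi_k-\chi$. In case (i), $\chi<1$ on $[-b,0)$, so $\kappa>b$, and $-a$ and $-b$ are two such zeros. In case (ii), $\chi$ has the factor $(1+\zeta/a)(1+\zeta/b)^2$. If $N\ge4$, let $b'$ be the third smallest of $\mu_2,\dots,\mu_N$. Then $\chi<1$ on $[-b',0)$, so at least two of $\mu_3,\dots,\mu_N$ are smaller than $\kappa$, which gives two zeros. If $N=3$, then $\kappa=\infty$, and $-\mu_3$ and $-(\mu_2+\Lambda)$ are two zeros. This contradiction proves \eqref{eq:over}.

\emph{Step 3: conclusion.} Fix $u\in(u_0,c_c)$ so close to $u_0$ that \eqref{eq:over} holds with $z^u$ and $u$ in place of $z$ and $u_0$. By Step 1, $z_k^u(t)\to d_k(u)<u$. So under either alternative there are a state $j$ and times $t_1<t_2$ with $z_j^u(t_1)>u>z_j^u(t_2)$.

Now let $D$ solve \eqref{eq:ode}--\eqref{eq:bc} in $K$. As $\tau\to\infty$, Step 1 gives $D(\tau)\to d(u)$. Hence $D(0)\to z^u(0)$, and $D\to z^u$ uniformly on $[0,t_2]$. For large $\tau$, Proposition~\ref{prop:bellman}(c) applies.
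\end{proof}

To compare \eqref{eq:cond} with the best possible bound, let $\theta(\varepsilon)$ be the supremum of all $\theta$ with the following property: a time-threshold policy is optimal in every sequential model with $\nu/M^2\le\varepsilon$ and $M\tau\le\theta$.

\begin{theorem}\label{thm:sharp}
Consider the sequential model with $N=3$, $\mu_3=\mu_2=a$ and $\mu_1=M\ge a$. For every $\lambda>0$ and every
\[
\tau>\hat\tau:=\int_0^\infty\frac{\mathrm{d}r}{a(1-r)^2+Mr},
\]
there are costs for which no time-threshold policy is optimal. Moreover, as $\varepsilon\to0$,
\[
\ln\frac1\varepsilon-2\ln\ln\frac1\varepsilon-\ln5\ \le\ \theta(\varepsilon)\ \le\ \ln\frac2\varepsilon+o(1),
\]
where the lower bound is the one supplied by Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Let $z$ solve \eqref{eq:ode} without the term containing $\lambda$, with $z(0)=0$. The derivatives $v_i=z_i'$ satisfy
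\[
v_1'=-Mv_1-av_2,\qquad v_2'=a(v_1-2v_2),\qquad v(0)=(Mc_c,0).
\]
As long as $v_1>0$, the ratio $r=v_2/v_1$ obeys $r'=a(1-r)^2+Mr$, so it increases from $0$ to $\infty$ in time $\hat\tau$. Hence $v_1>0$ on $[0,\hat\tau)$, $v_1(\hat\tau)=0$ and $v_1'(\hat\tau)<0$. Put $u_0=z_1(\hat\tau)$. Then $u_0<c_c$, because $M(c_c-u_0)=az_2(\hat\tau)>0$. Choose $t_2\in(\hat\tau,\tau]$ such that $z_1<u_0$ on $(\hat\tau,t_2]$.

Let $D$ solve the full equation \eqref{eq:ode} with $D(0)=(s,s)$. For $s=0$ and $u=u_0$, it coincides with $z$ on $[0,t_2]$. For $s=0$ and $u$ slightly below $u_0$, it coincides with $z$ until $z_1$ reaches $u$, which happens with positive slope. So $D_1(t_1)>u$ for some $t_1<t_2$. Also $D_1(t_2)<u$ by continuity in $u$, and $D_2(\tau)>s$ by \eqref{eq:pos}. These three inequalities persist for small $s>0$. The last one gives \eqref{eq:bc}, and Proposition~\ref{prop:bellman}(c) applies.

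For $M>2a$, the substitution $r\mapsto1/r$ on $(1,\infty)$ gives
\[
\hat\tau\le2\int_0^1\frac{\mathrm{d}r}{a+(M-2a)r}\le\frac2{M-2a}\ln\frac Ma .
\]
Taking $a/M=\sqrt{\varepsilon/2}$ proves the upper bound on $\theta(\varepsilon)$. For small $\varepsilon$, the stated lower bound $\theta$ satisfies $\varepsilon\theta^2e^\theta\le1/5$. So Theorem~\ref{thm:main} applies if $N\ge3$, and no condition is needed if $N=2$.
\end{proof}

\section{Derivation of the long-run average cost}\label{sec:cost}
Proposition~\ref{prop:bellman} gives the minimal long-run average cost $g$. We now show that a time-threshold policy comes close to $g$ whenever it makes few replacements per scheduled interval, however large $M\tau$ is. The policy credits each component at the constant rate $g$ for its time in service. This is a classical device in replacement theory, see, e.g., \cite{Aven}.

\begin{theorem}\label{thm:cost}
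In the sequential model, for all parameter values, there is a time-threshold policy whose long-run average cost is at most $(1+\bar n)g$. Here $\bar n\le\mu_N\tau$ is the long-run mean number of replacements per scheduled interval under that policy.
\end{theorem}

\begin{proof}
Let $\bar D_i=\bar E_i+u$, where $\bar E$ solves \eqref{eq:frozen} with $\bar\gamma=g$ and $\bar D_i(0)=\min\{\bar D_i(\tau),s\}$. These functions can be constructed successively for $i=1,\dots,N-1$, since $\bar D_i(0)\mapsto\min\{\bar D_i(\tau),s\}$ is a contraction of $\mathbb R$. Lemma~\ref{lem:max}, applied inductively to $\bar D_i-\bar D_{i-1}$, shows that $\bar D_i$ is nonincreasing in $i$. In a state $i<N$, replace at an SO if $\bar D_i(\tau)>s$, and at a USO if $\bar D_i(t)>u$. By Lemma~\ref{lem:frozen}, this is a time-threshold policy.

Let $h$ solve $h'=\mu_N(\bar D_{N-1}-h)-g$ with $h(0)=h(\tau)$, and put $\rho=F_N-\min F_N$. Since $F_N'\ge-g$ and $F_N(0)=F_N(\tau)$, we have $0\le\rho\le g\tau$. Define $\phi_i=\bar D_i-D_i-\rho$ for $i<N$, and $\phi_N=h-\rho$. Then $\phi_0\le0$, and $\phi_i'\le\mu_i(\phi_{i-1}-\phi_i)$ wherever $\phi_i>0$. If $1\le i<N$ and $\phi_i(0)>0$, then $D_i(0)<s$, so $D_i(0)=D_i(\tau)$ and $\phi_i(0)\le\phi_i(\tau)$. Also $\phi_N(0)=\phi_N(\tau)$. By Lemma~\ref{lem:max} and induction, all $\phi_i$ are nonpositive. In particular $h\le g\tau$.

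Assign the value $\bar D_i(t)$ to a state $i<N$ and the value $h(t)$ to state $N$. Subtract $h(t)$ from the cost of each replacement made at remaining time $t$, with $t=\tau$ at an SO. The calculation leading to \eqref{eq:drift} shows that, under our policy, the modified cost up to time $T$, minus $gT$, plus the current value, is a martingale. So the modified average cost is $g$, and the true average cost is at most $g+(\bar n/\tau)\max h\le(1+\bar n)g$. Finally, each replacement is followed by a sojourn in state $N$ with mean $1/\mu_N$, whence $\bar n\le\mu_N\tau$.
\end{proof}

\section{Numerical results}\label{sec:num}
Table~\ref{tab} evaluates Theorems~\ref{thm:main} and~\ref{thm:sharp} for the four-state model with $\mu_3=\mu_2=a$ and $\mu_1=M$. The first row of values solves \eqref{eq:cond} with equality and is rounded down. The second is $M\hat\tau$, rounded up. For equal rates, $M\hat\tau=4\pi/(3\sqrt3)$. Thus the constant in the sufficient condition $\max_i\mu_i\tau\le1/4$, which is valid for every $N$, cannot be improved by a factor of ten. The ratio of the two rows tends to one as $M/a\to\infty$.

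\begin{table}[h]
\centering
\begin{tabular}{|l|cccc|}
\hline
$M/a$ & 1 & 10 & 100 & 1000\\ \hline
Optimal for all costs if $M\tau\le$ & 0.27 & 1.49 & 4.09 & 7.48\\
Suboptimal for some costs if $M\tau\ge$ & 2.42 & 5.33 & 9.36 & 13.84\\ \hline
\end{tabular}
\caption{Optimality of time-threshold policies with four states, for any $\lambda>0$.}\label{tab}
\end{table}

\section{Conclusions and future work}\label{sec:concl}
For stochastically monotone degradation, a time-dependent control limit is optimal with any finite number of states. In the sequential model, the time-threshold rule known for three states extends to any number of states under \eqref{eq:cond}. Without a bound on $\tau$ it can fail for every choice of rates with $N\ge3$, although a suitable time-threshold policy loses at most a factor $1+\mu_N\tau$.

Condition \eqref{eq:cond} is only sufficient, and we have not determined the largest admissible $\tau$ for a given vector of rates. The thresholds are characterised through \eqref{eq:ode}--\eqref{eq:bc} and are not given in closed form. Time thresholds for more than three states under imperfect maintenance, or with jumps over several states, remain to be studied, as does partial observability.

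\end{document}
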